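# The Price of Forgetting in Entropy-Regularized Mean-Field Games of Optimal Stopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mean-field game of optimal stopping, many randomized strategies can generate the same population flow, and the cumulative entropy used to regularize the game distinguishes between them. We ask how much entropy a flow can carry, and how much remains if players keep no memory of their paths. For diffusions with Lipschitz coefficients, one strategy, a running maximum, maximizes all continuous strictly concave entropies at once among the strategies with a given flow. For smooth entropies satisfying a Dini condition, memoryless strategies retain a model-independent fraction of this maximum if and only if the entropy has finite slope at stopping probability one. We characterize the best constant by an ordinary differential equation. For the cumulative residual entropy no such constant exists, and we prove an asymptotically sharp logarithmic bound. In monotone games with a unique equilibrium flow, the zero-temperature limit is the same for all entropies.

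**Keywords:** mean-field game of optimal stopping, singular control, cumulative entropy, Markovian stopping rule, convex order, sharp inequality.

**AMS subject classification:** 91A16, 60G40, 60E15, 93E20.

## 1. Introduction

Mean-field games of optimal stopping generally require randomized strategies [3, 4, 6]. Such a strategy is a nondecreasing process $\xi$, where $\xi_t$ is the conditional probability of having stopped by time $t$. Payoffs depend on $\xi$ only through its *flow*, that is, the distributions of the active and of the stopped players. One may therefore replace a strategy by any other with the same flow. A common choice is a *memoryless* one, which stops at a rate depending only on the current time and state.

Dianetti, Dumitrescu, Ferrari and Xu [7], following [9], reward exploration by adding $\lambda\mathcal H(\xi)$ to the payoff, where
$$\mathcal H(\xi)=\mathbb E\int_0^T\mathcal E(\xi_t)\,dt$$
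and $\mathcal E$ is strictly concave. This term is not a function of the flow. Which strategy has the most entropy for a given flow, and how much is lost by passing to a memoryless one?

**Our contributions.** We take $\mathcal E$ continuous, with $\mathcal E(0)=\mathcal E(1)=0$. Every flow is generated by exactly one control of the form $\xi^*_t=\sup_{s\le t}\phi(s,X_s)$, and this control maximizes all entropies simultaneously (Theorem 3.2). A regularized equilibrium can thus be recovered from its flow without knowing the rewards, the temperature or the entropy. In a monotone game with a unique equilibrium flow, the zero-temperature limit does not depend on $\mathcal E$ (Theorem 3.3).

Our main result, Theorem 4.5, determines the worst-case loss from forgetting. Put $h(y)=\mathcal E(1-y)$ and $\ell(y)=h(y)-yh'(y)$. Assume that $h$ is $C^2$ with $h''<0$ on $(0,1)$, and that $\int_0^1h(y)\,dy/y<\infty$. Then
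$$\mathcal H(\xi^*)\le C\,\mathcal H(\xi)\qquad\text{for all memoryless }\xi$$
holds with a model-independent $C$ if and only if $h'(0+)<\infty$. The best constant is the least $C$ for which the solution of
$$-z(1-R)\,h''(R)\,R'=C\ell(z)-\ell(R),\qquad R(0+)=0,$$
reaches $1$ by $z=1$. It is already sharp for bounded stopping intensities of a one-dimensional Brownian motion.

The criterion separates two similar-looking entropies. The function $-z\log z$ proposed in [7] has a finite constant. The cumulative residual entropy $-(1-z)\log(1-z)$ of [8] does not. For the latter we prove
$$\mathcal H(\xi^*)\le\mathcal H(\xi)\log\frac{eT}{\mathcal H(\xi)},$$
and the ratio of the two sides can be arbitrarily close to one (Theorem 4.6).

**Related literature.** The closest result on memory is due to Sokolov [14]. He shows that a path-dependent stopping intensity has a Markovian version with the same flow, and that this version is optimal for the *relative* entropy with respect to a Markovian reference intensity. For that regularizer, forgetting costs nothing. We know of no earlier comparison for cumulative entropies. Learning algorithms based on intensities and on singular controls are developed in [10] and [8], respectively.

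Theorem 3.2 is a space-time form of classical ideas. Embeddings by mixtures of nested hitting times go back to Mokobodzki, Heath [13] and Fitzsimmons [12]. The extremal description we use parallels the shadows and the sunset coupling of Beiglböck and Juillet [2]. Read backward in time, the convex-order property is the analogue of El Karoui and Meziou's theorem on max-plus decompositions [11]. We give a direct proof that avoids time reversal and allows degenerate diffusions.

Running suprema are also familiar as optimal singular controls [1, 9]. The limiting argument in Theorem 3.3 is the Browder–Tikhonov one [5]; the point of that theorem is that the limit is independent of $\mathcal E$.

**Organization of the paper.** Section 2 introduces the game and the two classes of controls. Section 3 treats the control of maximal entropy, and Section 4 the memoryless controls. Appendix A contains the Brownian construction used for sharpness.

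### 1.1. General notation

We write $\mathbb E[V;E]=\mathbb E[V\mathbf 1_E]$. For finite measures, $\nu\wedge\nu'$ is the measure whose density is the minimum of their densities, and $\nu P$ is the image of $\nu$ under a kernel $P$. Indistinguishable processes are identified, $\sigma$-fields are completed, and $0\cdot\infty=0$.

## 2. Strategies with a given flow

### 2.1. Preliminaries and assumptions

Let $W$ be a Brownian motion, $x_0$ an independent $\mathbb R^d$-valued random variable, and $(\mathcal F_t)$ the usual augmentation of their filtration. The state solves
$$dX_t=b(t,X_t)\,dt+\sigma(t,X_t)\,dW_t,\qquad X_0=x_0,\quad t\in[0,T].$$
The rewards are $f(t,x,m)$ and $g(t,x,\mu)$. We use the assumptions of [7], where dependence of $g$ on time is obtained by adding time to the state.

**Assumption 2.1.**

1. The functions $b,\sigma$ are continuous, and Lipschitz in $x$ uniformly in $t$.
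2. For some $\alpha\ge1$, $\mathbb E|x_0|^{2\vee\alpha}<\infty$. The rewards are continuous, with the $\alpha$-Wasserstein topology on measures. They are bounded in absolute value by a multiple of $1+|x|^\alpha$ plus the $\alpha$-th moment of the measure argument. Finally, $\sup_{t,x}|g(t,x,\mu)-g(t,x,\mu')|/(1+|x|^\alpha)$ tends to zero with the distance between $\mu$ and $\mu'$.

Condition 2 is needed only in statements involving rewards.

Let $p_t$ be the law of $X_t$, let $P_{s,t}$ be the transition kernel, and put $\mathcal G_t=\sigma(X_s:s\ge t)$. The set $\mathcal A$ of controls consists of the adapted, nondecreasing, càdlàg, $[0,1]$-valued processes with $\xi_{0-}=0$ and $\xi_T=1$. Write $Y^\xi=1-\xi$ for the survival probability, and
$$\tau^\xi_q=\inf\{t:\xi_t>q\},\qquad q\in[0,1).$$
Thus $\int_{[0,T]}\varphi(s)\,d\xi_s=\int_0^1\varphi(\tau_q^\xi)\,dq$. The *flow* of $\xi$ is $\Gamma(\xi)=(m^\xi,\mu^\xi)$, where
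$$m_t^\xi=\mathbb E[Y_t^\xi;X_t\in\cdot\,],\qquad \mu^\xi=\mathbb E\int_{[0,T]}\mathbf 1_{\{(s,X_s)\in\cdot\}}\,d\xi_s.$$
We denote by $[\xi]$ the convex set of controls with the same flow as $\xi$.

An *entropy* is a continuous, strictly concave function $\mathcal E$ on $[0,1]$ vanishing at both endpoints. The regularized payoff is
$$J^\lambda(\xi,m,\mu)=\mathbb E\Big[\int_0^Tf(t,X_t,m_t)Y^\xi_t\,dt+\int_{[0,T]}g(t,X_t,\mu)\,d\xi_t\Big]+\lambda\mathcal H(\xi).$$
A control $\xi$ is a *$\lambda$-equilibrium* if it maximizes $J^\lambda(\cdot,\Gamma(\xi))$ over $\mathcal A$. Note that $J^0(\cdot,m,\mu)$ is constant on each $[\xi]$.

For a Borel set $B\subset[0,T]\times\mathbb R^d$, put $D_B(s)=\inf\{t\ge s:(t,X_t)\in B\}\wedge T$.

**Lemma 2.2.** *For $\xi,\zeta\in\mathcal A$, the following are equivalent:*

- *(a) $m^\xi_t=m^\zeta_t$ for all $t$;*
- *(b) $\mathbb E[\xi_t\mid\mathcal G_t]=\mathbb E[\zeta_t\mid\mathcal G_t]$ for all $t$;*
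- *(c) $\mu^\xi=\mu^\zeta$.*

*In this case, for every Borel set $B$,*
$$\int_0^1\mathbb E[D_B(\tau^\xi_q)]\,dq=\int_0^1\mathbb E[D_B(\tau^\zeta_q)]\,dq.\tag{2.1}$$

*Proof.* The Markov property gives $\mathbb E[Y^\xi_t\mid\mathcal G_t]=(dm^\xi_t/dp_t)(X_t)$, so (a) and (b) are equivalent. Under (b), the sums $\sum_k\mathbb E[\varphi(t_k,X_{t_k})(\xi_{t_k}-\xi_{t_{k-1}})]$ agree with those for $\zeta$. Taking $\varphi$ bounded and continuous and refining the grid gives (c).

By the strong Markov property, the law of $(\tau_q^\xi,X_{\cdot\vee\tau^\xi_q})$ under $dq\otimes\mathbb P$ is determined by $\mu^\xi$. Hence so is $p_t-m_t^\xi$, and (c) implies (a). Since $D_B(\tau_q^\xi)$ is a universally measurable function of that pair, (2.1) follows as well. ∎

### 2.2. Record controls and memoryless controls

**Definition 2.3.** A control $\xi\in\mathcal A$ is a *record control* if, for some Borel $\phi:[0,T]\times\mathbb R^d\to[0,1]$,
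$$\xi_t=\sup_{s\le t}\phi(s,X_s),\qquad t\in[0,T].$$
It is *memoryless* if
$$Y^\xi_t=e^{-A_t}\prod_{t_k\le t}a_k(X_{t_k}),\qquad t<T.$$
Here the $t_k$ are finitely many deterministic dates and the $a_k$ are Borel with values in $[0,1]$. The process $A$ is finite, continuous and nondecreasing, with $A_0=0$, and $A_t-A_s$ is measurable with respect to $(X_v)_{s\le v\le t}$. An *intensity control* is the case with no dates and $A_t=\int_0^t\kappa(s,X_s)\,ds$.

**Example 2.4.** Let $X=W$ be one-dimensional, let $\vartheta$ be its hitting time of $1$, and fix $r\in(0,1)$. A player who tosses one coin at time $\vartheta$ uses the record control
$$\zeta_t=(1-r)\mathbf 1_{\{\vartheta\le t\}},\qquad t<T.$$
A memoryless player cannot tell the first visit from later ones, but can reproduce the flow.

The process $Z_u=uW_{1/u}-u$ is a Brownian motion with drift $-1$, and $Z_{1/s}=0$ exactly when $W_s=1$. Let $\Lambda_t$ be its local time at zero during $[1/t,\infty)$. By the strong Markov property of $Z$, conditionally on $W_t$ and on $\{\vartheta\le t\}$, the variable $\Lambda_t$ is exponential with mean one. On $\{\vartheta>t\}$ it vanishes. The memoryless control
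$$Y^\xi_t=\exp\Big(-\frac{1-r}{r}\Lambda_t\Big),\qquad t<T,$$
therefore satisfies $\mathbb E[Y^\xi_t\mid W_t]=\mathbb E[Y^\zeta_t\mid W_t]$. Thus $\xi\in[\zeta]$, although $\xi\neq\zeta$.

## 3. The control of maximal entropy

### 3.1. Preliminary results

We first reproduce a flow at finitely many dates by a running maximum.

**Lemma 3.1.** *Let $\xi\in\mathcal A$, $m=m^\xi$, and $0=t_0<\dots<t_N=T$. There are Borel functions $\psi_k:\mathbb R^d\to[0,1]$, with $\psi_N=0$, such that the following holds. Put $S_k=\min_{i\le k}\psi_i(X_{t_i})$ and $\nu_k^r=\mathbb E[S_k\wedge r;X_{t_k}\in\cdot\,]$ for $r\in[0,1]$. Then $\nu^1_k=m_{t_k}$ and*
$$\nu_0^r=m_0\wedge rp_0,\qquad \nu_k^r=m_{t_k}\wedge\big(\nu_{k-1}^rP_{t_{k-1},t_k}\big).\tag{3.1}$$
*Moreover, any measures satisfying $n_0\le rp_0$, $n_k\le m_{t_k}$ and $n_k\le n_{k-1}P_{t_{k-1},t_k}$ also satisfy $n_k\le\nu_k^r$.*

*Proof.* Set $S_{-1}=1$. Given $S_{k-1}$, use a regular conditional distribution to define
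$$H_k(x,r)=\mathbb E[S_{k-1}\wedge r\mid X_{t_k}=x].$$
This function is continuous and nondecreasing in $r$, and vanishes at $r=0$. We have $H_0(\cdot,1)=1$, and by induction $H_k(\cdot,1)p_{t_k}=m_{t_{k-1}}P_{t_{k-1},t_k}\ge m_{t_k}$ for $k\ge1$. So $y_k=dm_{t_k}/dp_{t_k}$ has a version with $0\le y_k\le H_k(\cdot,1)$, and we take $y_N=0$.

Define $\psi_k(x)=\min\{r:H_k(x,r)=y_k(x)\}$. Then
$$\mathbb E[S_k\wedge r\mid X_{t_k}=x]=H_k(x,r\wedge\psi_k(x))=H_k(x,r)\wedge y_k(x).$$
This gives (3.1) and $\nu_k^1=m_{t_k}$. The last assertion follows from (3.1) by induction. ∎

Call $(n_t)_{t\in[0,T]}$ a *subflow* if it is a weakly right-continuous family of finite measures with $n_t\le n_sP_{s,t}$ for $s\le t$. For every $\zeta\in\mathcal A$, the measures $\mathbb E[Y^\zeta_t\wedge r;X_t\in\cdot\,]$ form a subflow.

We also need an observation about a record control $\zeta$ with function $\phi$. For $B=\{\phi>r\}$,
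$$D_B(s)\ge s\vee\tau_r^\zeta,\qquad D_B(\tau^\zeta_q)=\tau^\zeta_{q\vee r}.$$
If (2.1) holds for this $B$ and another control $\xi$, splitting both integrals at $q=r$ gives
$$\int_r^1\mathbb E[D_B(\tau_q^\xi)]\,dq\le\int_r^1\mathbb E[\tau_q^\zeta]\,dq.\tag{3.2}$$

### 3.2. Existence and uniqueness

**Theorem 3.2.** *For every $\xi\in\mathcal A$, the set $[\xi]$ contains exactly one record control $\xi^*$. With $Y^*=1-\xi^*$, the following hold.*

1. *If $r\in[0,1]$ and $n$ is a subflow with $n_0\le rp_0$ and $n_t\le m^\xi_t$ for all $t$, then $n_t\le\mathbb E[Y_t^*\wedge r;X_t\in\cdot\,]$ for all $t$.*
2. *For every $\zeta\in[\xi]$, every $t$ and every entropy $\mathcal E$,*
$$\mathbb E[\mathcal E(\zeta_t)\mid X_t]\le\mathbb E[\mathcal E(\xi^*_t)\mid X_t].$$
*In particular, $\xi^*$ is the unique maximizer of $\mathcal H$ on $[\xi]$, whatever the entropy.*

*Proof. Step 1: construction.* Apply Lemma 3.1 on the $j$-th dyadic grid of $[0,T]$. Set $Y^j_t=S_k$ on $[t_k,t_{k+1})$ and $Y^j_T=0$. Then $\xi^j=1-Y^j$ is a record control, with function $\phi^j(t_k,\cdot)=1-\psi_k$ and $\phi^j=0$ off the grid. Let $\mathbb D$ be the union of the grids.

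For $l\ge j$, the process $\bar Y=(Y^j+Y^l)/2$ reproduces $m^\xi$ on the $j$-th grid. At a point $t$ of that grid, Lemma 3.1 gives $\mathbb E[\bar Y_t\wedge r]\le\mathbb E[Y_t^j\wedge r]$. The means agree, and
$$\int_0^1(y\wedge r)\,dr=y-\tfrac12y^2.\tag{3.3}$$
Hence $\|\bar Y_t\|_2\ge\|Y^j_t\|_2$, and the parallelogram identity yields
$$\|Y^l_t-Y^j_t\|_2^2\le2\big(\|Y^l_t\|_2^2-\|Y^j_t\|_2^2\big).$$
The norms are thus nondecreasing and bounded, and $Y^j_t$ converges in $L^2$ to some $Y_t^\infty$ for every $t\in\mathbb D$.

For $t<T$, let $Y^*_t$ be the right limit of $Y^\infty$ along $\mathbb D$, and put $Y^*_T=0$. Then $\xi^*=1-Y^*\in\mathcal A$, and right-continuity of $m^\xi$ gives $\xi^*\in[\xi]$. For $t\in\mathbb D$ we have $Y^*_t\le Y^\infty_t$ with equal means, so the two coincide.

Lemma 3.1 now gives assertion 1 on $\mathbb D$, and right-continuity extends it to all $t$. In particular, for $\zeta\in[\xi]$,
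$$\mathbb E[Y_t^\zeta\wedge r\mid X_t]\le\mathbb E[Y^*_t\wedge r\mid X_t],$$
with equality at $r=1$. Every continuous concave function on $[0,1]$ is a uniform limit of affine functions plus nonnegative combinations of the functions $y\wedge r$. This proves the inequality in assertion 2. Uniqueness of the maximizer follows from strict concavity.

*Step 2: $\xi^*$ is a record control.* Write $\tau_q=\tau_q^{\xi^*}$ and $\tau_q^j=\tau_q^{\xi^j}$. Pass to a subsequence along which, almost surely, $\xi^j_t\to\xi^*_t$ for all $t\in\mathbb D$. Convergence of distribution functions implies almost everywhere convergence of quantiles. So $\tau^j_q\to\tau_q$ almost surely, for every $q$ in a set $Q\subset(0,1)$ of full measure.

Fix $r\in Q$ and write $D^j=D_{\{\phi^j>r\}}$. On $(t_{k-1},t_k]$, this function equals the $\mathcal G_{t_k}$-measurable variable $D^j(t_k)$. Also $\mathbb E[\xi^*_{t_k}\mid\mathcal G_{t_k}]=\mathbb E[\xi^j_{t_k}\mid\mathcal G_{t_k}]$ for all $k$. Since $\mathcal G_t$ decreases in $t$, it follows that $\mathbb E\int D^j\,d\xi^*=\mathbb E\int D^j\,d\xi^j$. Thus (3.2) applies.

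Let $v^j(s,x)=\mathbb E_{s,x}[D^j(s)]-s$, where the diffusion starts from $x$ at time $s$. This is a nonnegative Borel function. By (3.2) and the strong Markov property,
$$\int_r^1\mathbb E[v^j(\tau_q,X_{\tau_q})]\,dq\le\int_r^1\mathbb E[\tau^j_q-\tau_q]\,dq\longrightarrow0.$$
Put $B_r=\{\liminf_jv^j=0\}$. Fatou's lemma gives
$$(\tau_q,X_{\tau_q})\in B_r\quad\text{a.s., for a.e. }q>r.\tag{3.4}$$

On the other hand, $D^j\ge\tau_r^j$. So for every stopping time $\vartheta\le T$,
$$\liminf_jv^j(\vartheta,X_\vartheta)\ge\mathbb E[\tau_r-\vartheta\mid\mathcal F_\vartheta],$$
and the right side is positive almost surely on $\{\vartheta<\tau_r\}$. By the optional section theorem, almost surely $(t,X_t)\notin B_r$ for all $t<\tau_r$.

Choose a countable dense set $Q_0\subset Q$ and define $\phi=\sup_{r\in Q_0}r\mathbf 1_{B_r}$. If $(t,X_t)\in B_r$, then $t\ge\tau_r$ and so $\xi^*_t\ge r$. Hence $\sup_{s\le t}\phi(s,X_s)\le\xi^*_t$. Conversely, (3.4) gives $\phi(\tau_q,X_{\tau_q})\ge q$ for almost every $q$, and $\tau_q\le t$ whenever $q<\xi^*_t$. This proves equality.

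*Step 3: uniqueness.* Let $\zeta\in[\xi]$ be a record control. By Lemma 2.2 and (3.2),
$$\int_r^1\mathbb E[\tau_q]\,dq\le\int_r^1\mathbb E[\tau_q^\zeta]\,dq.$$
For every control, $\int_r^1\tau^\zeta_q\,dq=\int_0^TY^\zeta_t\wedge(1-r)\,dt$. Integrating in $r$ and using (3.3), we obtain $\mathcal H(\xi^*)\le\mathcal H(\zeta)$ for the entropy $z(1-z)$. Assertion 2 gives $\zeta=\xi^*$. ∎

### 3.3. Consequences for equilibria

Write $U(\zeta,\xi)=J^0(\zeta,\Gamma(\xi))$. The game is *monotone* if it satisfies the Lasry–Lions condition
$$U(\xi,\xi)-U(\zeta,\xi)\le U(\xi,\zeta)-U(\zeta,\zeta),\qquad\xi,\zeta\in\mathcal A.$$
We use two results that hold under Assumption 2.1. A $\lambda$-equilibrium exists for every $\lambda\ge0$ [7, Theorem 3.6]. Every sequence of $\lambda_n$-equilibria with $\lambda_n\downarrow0$ has a subsequence converging weakly in $L^2(\Omega\times[0,T])$ to a $0$-equilibrium [7, Theorem 3.10(1)].

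**Theorem 3.3.** *Under Assumption 2.1, the following hold.*

1. *For $\lambda>0$, every $\lambda$-equilibrium is the record control of its flow.*
2. *Suppose that the game is monotone and that all $0$-equilibria have the same flow. Let $\hat\xi$ be the record control of that flow. For every entropy and every choice of $\lambda$-equilibria $\xi^\lambda$, we have $\xi^\lambda\to\hat\xi$ strongly in $L^2(\Omega\times[0,T])$ as $\lambda\downarrow0$.*

*Proof.* A maximizer $\xi$ of $J^\lambda(\cdot,m,\mu)$ maximizes $\mathcal H$ on $[\xi]$. So Theorem 3.2 gives assertion 1.

For assertion 2, note that $\hat\xi$ is a $0$-equilibrium. Optimality and monotonicity give
$$\lambda\big(\mathcal H(\hat\xi)-\mathcal H(\xi^\lambda)\big)\le U(\xi^\lambda,\xi^\lambda)-U(\hat\xi,\xi^\lambda)\le U(\xi^\lambda,\hat\xi)-U(\hat\xi,\hat\xi)\le0.$$
The functional $\mathcal H$ is concave and continuous, hence weakly upper semicontinuous. Every weak limit point therefore lies in $[\hat\xi]$ and has entropy at least $\mathcal H(\hat\xi)$. By Theorem 3.2 it equals $\hat\xi$.

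Let $\Delta(x,y)=\mathcal E(\frac{x+y}2)-\frac12\mathcal E(x)-\frac12\mathcal E(y)\ge0$. Then
$$\limsup_{\lambda\downarrow0}\mathbb E\int_0^T\Delta(\xi_t^\lambda,\hat\xi_t)\,dt\le\limsup_{\lambda\downarrow0}\mathcal H\Big(\frac{\xi^\lambda+\hat\xi}2\Big)-\mathcal H(\hat\xi)\le0.$$
Since $\Delta$ is bounded away from zero on each set $\{|x-y|\ge\varepsilon\}$, the convergence is strong. ∎

**Example 3.4.** Every set $[\xi]$ is the set of $0$-equilibria of a monotone game. Let $K(z,z')=e^{-|z-z'|^2}$ on $[0,T]\times\mathbb R^d$, and take
$$f=0,\qquad g(z,\mu)=\int K(z,z')\,(\mu^\xi-\mu)(dz').$$
The game is monotone because $K$ is positive definite. Against a population playing $\zeta$, switching to $\xi$ gains $\iint K\,d(\mu^\xi-\mu^\zeta)^{\otimes2}$. This is positive unless $\zeta\in[\xi]$, in which case $g(\cdot,\mu^\zeta)=0$.

In particular, both controls of Example 2.4 are equilibria of one game, and every entropy selects the single coin toss. Likewise, the worst cases of the next section occur between a memoryless equilibrium and the selected one.

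## 4. The entropy of memoryless controls

It is convenient to work with survival probabilities, so put $h(y)=\mathcal E(1-y)$.

**Assumption 4.1.** We have $h\in C^2((0,1))$, $w:=-h''>0$, and $\int_0^1h(y)\,dy/y<\infty$.

The tangent to $h$ at $y$ takes the following values at $0$ and $1$:
$$\ell(y)=h(y)-yh'(y)=\int_0^ysw(s)\,ds,\qquad\gamma(y)=h(y)+(1-y)h'(y)=\int_y^1(1-s)w(s)\,ds.$$
Thus $\gamma(0+)=h'(0+)$, and
$$h(y)=(1-y)\ell(y)+y\gamma(y)=\int_0^1(y\wedge s-ys)\,w(s)\,ds.\tag{4.1}$$

### 4.1. Preliminary results

All our upper bounds rest on the following inequality. It is proved by following the path backward until the accumulated survival factor falls to $\rho$.

**Lemma 4.2.** *Let $\xi$ be memoryless and $\zeta\in[\xi]$. For $t<T$ and $\rho\in(0,1]$,*
$$\mathbb E[Y_t^\zeta;\,Y_t^\xi\le\rho]\le\frac1\rho\,\mathbb E[Y_t^\xi;\,Y^\xi_t\le\rho].\tag{4.2}$$

*Proof.* Take a grid $0=s_0<\dots<s_n=t$ containing all dates $t_k\le t$. Put
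$$N_i=e^{-(A_t-A_{s_i})}\prod_{s_i\le t_k\le t}a_k(X_{t_k})\quad(i\le n),\qquad N_{n+1}=\infty.$$
These variables are nondecreasing in $i$, and $N_0=Y^\xi_t$. The events $E_i=\{N_i\le\rho<N_{i+1}\}$ partition $\{Y^\xi_t\le\rho\}$, and $E_i\in\mathcal G_{s_i}$.

Let $\omega$ be the largest increment of $A$ on the grid. For $i<n$,
$$Y_t^\xi=Y^\xi_{s_i}\,e^{-(A_{s_{i+1}}-A_{s_i})}N_{i+1}.$$
Hence $Y^\xi_{s_i}\le e^\omega Y^\xi_t/\rho$ on $E_i$, and this also holds for $i=n$. By monotonicity of $Y^\zeta$ and Lemma 2.2(b),
$$\mathbb E[Y^\zeta_t;Y^\xi_t\le\rho]\le\sum_i\mathbb E[Y^\zeta_{s_i};E_i]=\sum_i\mathbb E[Y^\xi_{s_i};E_i]\le\mathbb E\Big[1\wedge\frac{e^\omega Y_t^\xi}\rho;\,Y^\xi_t\le\rho\Big].$$
Let the mesh tend to zero and use bounded convergence. ∎

The best constant is governed by the equation
$$z(1-R(z))\,w(R(z))\,R'(z)=C\ell(z)-\ell(R(z)),\qquad R(0+)=0.\tag{4.3}$$

**Lemma 4.3.** *Suppose that Assumption 4.1 holds and $h'(0+)<\infty$. For every $C>0$, equation (4.3) has a unique maximal solution $R_C:(0,z_C)\to(0,1)$, where $z_C\le1$. It satisfies $R_C'>0$ and $\ell(R_C(z))<C\ell(z)$. If $z_C<1$, then $R_C(z_C-)=1$.*

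*Proof.* In the variable $v=h'(0+)-\gamma(R)$, the equation reads
$$zv'=C\ell(z)-\Theta(v),\qquad\text{where }\ \Theta\big(h'(0+)-\gamma(r)\big)=\ell(r).$$
At the point corresponding to $r$, we have $\Theta'=r/(1-r)$. Extended by zero to $v\le0$, the function $\Theta$ is $C^1$ and nondecreasing, with $\Theta'(0)=0$. Also $\ell(z)/z\to0$ as $z\downarrow0$.

On a sufficiently short interval $(0,\delta]$, the map
$$v\mapsto\int_0^\cdot\big(C\ell(s)-\Theta(v(s))\big)\frac{ds}s$$
is therefore a contraction on the continuous functions with $|v(z)|\le z$, for the norm $\sup|v(z)|/z$. This gives local existence. The squared difference of two solutions is nonincreasing and vanishes at $0+$, which gives uniqueness.

The function $u=C\ell(z)-\Theta(v)$ satisfies $u(0+)=0$ and $u'=Czw(z)-\Theta'(v)u/z$. Thus $u'>0$ wherever $u\le0$, which forces $u>0$. So $v'>0$, and the solution continues until $z=1$ or $R=1$. ∎

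We say that $R_C$ *reaches one* if $R_C(z_C-)=1$.

Let $C(\mathcal E)\in[1,\infty]$ be the best constant in
$$\mathcal H(\xi^*)\le C\,\mathcal H(\xi),$$
over all diffusions satisfying Assumption 2.1(1) and all memoryless $\xi$. Let $C_W(\mathcal E)\le C(\mathcal E)$ be the best constant when $X$ is a standard one-dimensional Brownian motion and $\xi$ is an intensity control with bounded $\kappa$. The next result supplies the lower bounds and is proved in Appendix A.

**Proposition 4.4.** *Under Assumption 4.1, let $R:(0,1)\to[\varepsilon,1-\varepsilon]$ be continuous, with $\varepsilon>0$. Define*
$$G(z)=\exp\Big(-\int_z^1\frac{R(s)}{s(1-R(s))}\,ds\Big),\qquad F(dz)=\frac{G(z)}{z(1-R(z))}\,dz.\tag{4.4}$$
*Then $C_W(\mathcal E)\ge\int h(R)\,dF\big/\int h\,dF$.*

Directly from (4.4),
$$G(0+)=0,\qquad G(1)=1,\qquad R\,dF=dG,\qquad z\,dF=d(zG).\tag{4.5}$$
In particular $F$ is finite. The last two identities say that (4.2) is an equality for every $\rho$ when $Y^\xi$ has distribution proportional to $F$ and $Y^\zeta=R(Y^\xi)$.

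### 4.2. The sharp constant

**Theorem 4.5.** *Under Assumption 4.1, we have $C(\mathcal E)=C_W(\mathcal E)$. This constant is finite if and only if $\mathcal E'(1-)>-\infty$. In that case,*
$$C(\mathcal E)=\min\{C>0:R_C\text{ reaches one}\}\le\frac{3\,|\mathcal E'(1-)|}{2\,\mathcal E(1/2)}.$$

*Proof. Step 1: infinite slope.* Apply Proposition 4.4 with $R\equiv\varepsilon$. The total mass of $F$ is $1/\varepsilon$, and $G\le1$. Hence
$$C_W(\mathcal E)\ge(1-\varepsilon)\,\frac{h(\varepsilon)}\varepsilon\Big/\int_0^1\frac{h(z)}z\,dz.$$
If $h'(0+)=\infty$, both constants are infinite. From now on assume $h'(0+)<\infty$.

*Step 2: a family of upper bounds.* Let $\xi$ be memoryless, fix $t<T$, and write $Y=Y^\xi_t$ and $Y^*=1-\xi^*_t$. By (4.2) and $\mathbb EY^*=\mathbb EY$, for $s,\rho\in(0,1)$,
$$\mathbb E[Y^*\wedge s-sY^*]\le\mathbb E[s(1-Y);Y>\rho]+\mathbb E[(\rho^{-1}-s)Y;Y\le\rho].$$
Let $\rho$ depend measurably on $s$, and integrate against $w(s)\,ds$. By (4.1) and Tonelli's theorem, $\mathbb Eh(Y^*)\le\mathbb E\Psi(Y)$, where
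$$\Psi(z)=(1-z)\int_{\{\rho(s)<z\}}sw(s)\,ds+z\int_{\{\rho(s)\ge z\}}\Big(\frac1{\rho(s)}-s\Big)w(s)\,ds.$$
Note that $\Psi(0)=\Psi(1)=0$. So any $\rho$ with $\Psi\le Ch$ on $(0,1)$ proves $C(\mathcal E)\le C$.

First take $\rho(s)=s\vee\frac12$, for which $1/\rho(s)-s\le3(1-s)$. For $z>\frac12$, (4.1) gives $\Psi(z)\le3h(z)$. For $z\le\frac12$, we have $\Psi(z)\le3zh'(0+)$ and $h(z)\ge2zh(\frac12)$. Since $h'(0+)\ge2h(\frac12)$, this proves the explicit bound on $C(\mathcal E)$.

*Step 3: if $R=R_C$ reaches one, then $C(\mathcal E)\le C$.* Take $\rho=R^{-1}$, and define on $(0,z_C)$
$$V(z)=\frac{Ch(z)-(1-z)\ell(R(z))}z.$$
We have $V\ge0$, because $(1-z)\ell(R)\le C(1-z)\ell(z)\le Ch(z)$. Using $(h/z)'=-\ell/z^2$ and (4.3),
$$V'=-\frac{C\ell(z)-\ell(R)}{z^2}-\Big(\frac1z-1\Big)Rw(R)R'=-\Big(\frac1z-R\Big)w(R)R'.$$
Integrating up to $z_C$ and using $V\ge0$ gives
$$\int_{R(z)}^1\Big(\frac1{\rho(s)}-s\Big)w(s)\,ds\le V(z).$$
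Therefore $\Psi(z)\le(1-z)\ell(R(z))+zV(z)=Ch(z)$ for $z<z_C$. If $z_C\le z<1$, then
$$\Psi(z)=(1-z)\ell(1-)\le C(1-z)\ell(z_C)\le C(1-z)\ell(z)\le Ch(z).$$
Step 2 proves the claim.

*Step 4: if $R_C$ does not reach one, then $C_W(\mathcal E)>C$.* Here $z_C=1$ and $r_1:=R_C(1-)<1$. For small $\varepsilon$, put $R=R_C\vee\varepsilon$ and $a=R_C^{-1}(\varepsilon)$, and define $G,F$ by (4.4).

On $(a,1)$ let $\Phi(z)=\gamma(R(z))-Ch(z)$. Equation (4.3) gives $z\Phi'=\ell(R)-Ch(z)$. By (4.4), (4.5) and (4.1),
$$d(G\Phi)=\big(z(1-R)\Phi'+R\Phi\big)\,dF=\big(h(R)-Ch(z)\big)\,dF.$$
Consequently,
$$\int_a^1\big(h(R)-Ch\big)\,dF\ge\gamma(r_1)-G(a)\gamma(\varepsilon).$$
On $(0,a)$ we have $R=\varepsilon$, so $\int_0^ah(R)\,dF=G(a)h(\varepsilon)/\varepsilon\ge G(a)\gamma(\varepsilon)$. Adding the two parts,
$$\int_0^1\big(h(R)-Ch\big)\,dF\ge\gamma(r_1)-\frac C{1-\varepsilon}\int_0^a\frac{h(z)}z\,dz.$$
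Since $\gamma(r_1)>0$ and $a\to0$ with $\varepsilon$, the right side is positive for small $\varepsilon$. Proposition 4.4 proves the claim.

*Step 5: conclusion.* By Step 2, $C_W(\mathcal E)$ is finite. By Step 4, the solution with $C=C_W(\mathcal E)$ must reach one. Step 3 then gives $C(\mathcal E)=C_W(\mathcal E)$, and shows that no solution with smaller $C$ reaches one. ∎

Numerical evaluation of (4.3), which is not used in any proof, gives $C(\mathcal E)\approx2.26$ for $\mathcal E(z)=z(1-z)$ and $C(\mathcal E)\approx1.8$ for $\mathcal E(z)=-z\log z$.

### 4.3. The cumulative residual entropy

For $h(y)=-y\log y$ the constant is infinite. The following bound takes its place.

**Theorem 4.6.** *Let $\mathcal E(z)=-(1-z)\log(1-z)$. For every memoryless $\xi$ and every $C>0$,*
$$\mathcal H(\xi^*)\le C\,\mathcal H(\xi)+Te^{-C}.\tag{4.6}$$
*Consequently,*
$$\mathcal H(\xi^*)\le\mathcal H(\xi)\log\frac{eT}{\mathcal H(\xi)}.\tag{4.7}$$
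*For the Brownian controls of Example 2.4, the ratio of the two sides of (4.7) tends to one as $r\downarrow0$.*

*Proof.* Fix $t<T$ and write $Y=Y_t^\xi$ and $Y^*=1-\xi_t^*$. Integrating (4.2) over $\rho\in(0,1)$ gives
$$\mathbb E[Y^*(1-Y)]\le\mathbb Eh(Y).$$
The tangent at $e^{-u}$ gives $h(y)\le e^{-u}+(u-1)y$. Take $y=Y^*$ and $u=C(1-Y)$. Since $\mathbb EY^*=\mathbb EY$,
$$\mathbb Eh(Y^*)\le C\,\mathbb Eh(Y)+\mathbb E\big[e^{-C(1-Y)}-Y\big].$$
By convexity, $e^{-C(1-z)}\le z+(1-z)e^{-C}$ on $[0,1]$. Integration in time gives (4.6), and minimization over $C$ gives (4.7).

In Example 2.4, uniqueness of the record control gives $\xi^*=\zeta$. With $T_1=\int_0^T\mathbb P(\vartheta\le t)\,dt>0$, the exponential law of $\Lambda_t$ yields
$$\mathcal H(\xi)=T_1\,r(1-r),\qquad\mathcal H(\xi^*)=T_1\,r\log(1/r).$$
The last assertion follows. ∎

### 4.4. Memoryless best responses

Fix $(m,\mu)\in\Gamma(\mathcal A)$. Let $\mathcal V^\lambda$ and $\mathcal V^\lambda_{\mathrm{ml}}$ be the suprema of $J^\lambda(\cdot,m,\mu)$ over all controls and over memoryless controls. When $C(\mathcal E)$ is finite, giving up memory costs no more than dividing the temperature by this constant.

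**Corollary 4.7.** *Let Assumptions 2.1 and 4.1 hold. If $\mathcal E'(1-)>-\infty$, then for every $\lambda>0$,*
$$\mathcal V^{\lambda/C(\mathcal E)}\le\mathcal V^\lambda_{\mathrm{ml}}\le\mathcal V^\lambda.$$
*For the cumulative residual entropy, $\mathcal V^\lambda_{\mathrm{ml}}\ge\mathcal V^{\lambda/C}-\lambda Te^{-C}/C$ for every $C>0$.*

*Proof.* Given $\zeta\in\mathcal A$, set $\zeta^j_t=\zeta_{t_k}$ on the intervals $[t_k,t_{k+1})$ of the $j$-th dyadic grid, with $\zeta^j_T=1$. By dominated convergence, the payoff of $\zeta^j$ tends to that of $\zeta$ at every temperature.

The set $[\zeta^j]$ contains the memoryless control $\xi^j$ with $A=0$ and
$$a_0=\frac{dm^\zeta_0}{dp_0},\qquad a_k=\frac{dm^\zeta_{t_k}}{d(m^\zeta_{t_{k-1}}P_{t_{k-1},t_k})}.$$
Theorems 3.2 and 4.5 give $J^\lambda(\xi^j,m,\mu)\ge J^{\lambda/C(\mathcal E)}(\zeta^j,m,\mu)$. Let $j\to\infty$ and take the supremum over $\zeta$. The second claim follows in the same way from (4.6). ∎

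The constant $C(\mathcal E)$ is optimal for the comparison at a fixed flow. We do not claim that it is optimal in Corollary 4.7, where the memoryless player may also change the flow.

## Appendix A. Proof of Proposition 4.4

We discretize $F$ and realize the resulting model by letting Brownian motion survive only in narrow windows. Typical survivors move once from a safe window to an exposed one. Their later position reveals almost nothing about when they moved.

*Step 1: discretization.* Fix $\theta\in(0,1)$ and $n\ge2$. Put $z_0=0$, $z_i=\theta^{n-i}$ and $F_i=F((z_{i-1},z_i])>0$ for $1\le i\le n$, and set $F_{n+1}=0$. For $r\in(0,1)$, define $M_0=N_0(r)=0$ and
$$M_k=\theta(M_{k-1}+F_k),\qquad N_k(r)=\min\{M_k,\ N_{k-1}(r)+rF_k\}.$$
By (4.5),
$$M_k=\frac\theta{z_k}\sum_{i\le k}z_iF_i\ge\theta G(z_k)=\theta\int_0^{z_k}R\,dF.$$
Induction therefore gives $N_k(r)\ge\theta\int_0^{z_k}(R\wedge r)\,dF$. Set
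$$H^*_{\theta,n}=\int_0^1\big(N_n(r)-rM_n\big)^+w(r)\,dr,\qquad H_{\theta,n}=\sum_{i=1}^nF_i\,h(\theta z_i).$$

Let $\theta\to1$ and $\theta^n\to0$. Then $M_n\to\int z\,dF=\int R\,dF$ and $H_{\theta,n}\to\int h\,dF$. Fatou's lemma and (4.1) give $\liminf H^*_{\theta,n}\ge\int h(R)\,dF$. It thus suffices to prove, for fixed $\theta$ and $n$, that
$$C_W(\mathcal E)\ge H^*_{\theta,n}/H_{\theta,n}.\tag{A.1}$$
By Brownian scaling, $C_W(\mathcal E)$ does not depend on $T$. We may therefore take $T>n+1$ as large as we wish.

*Step 2: windows.* For large $L$, put $\eta=L^{-2}$ and $\chi=e^{-L^2/2}$. At date $k\in\{1,\dots,n\}$, the safe and exposed windows are
$$I_k=(0,\eta F_{k+1}/F_k),\qquad I=(L,L+\eta).$$
Note that $I_n$ is empty. Let $a_k$ equal $1$ on $I_k$, $\theta$ on $I$, and $0$ elsewhere. Put $Y=\prod_{k\le n}a_k(W_k)$. Starting from $m_0=\delta_0$ and $\nu_0^r=r\delta_0$, define
$$m_k=a_k\cdot(m_{k-1}P_{k-1,k}),\qquad\nu^r_k=m_k\wedge(\nu^r_{k-1}P_{k-1,k}).\tag{A.2}$$

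Since $L\eta\to0$, the transition density between windows of the same type is $(1+o(1))/\sqrt{2\pi}$ as $L\to\infty$. Between windows of different types it is $\chi(1+o(1))/\sqrt{2\pi}$. Both estimates are uniform, and the starting point counts as safe.

Let $u_k$ and $u$ be the uniform laws on $I_k$ and $I$, with $u_0=\delta_0$ and $u_n=0$. Put $c_k=(\eta/\sqrt{2\pi})^k/F_1$. Induction in (A.2) gives, for fixed $r$,
$$m_k\sim c_k\big(F_{k+1}u_k+\chi M_ku\big),\qquad\nu_k^r\sim c_k\big(rF_{k+1}u_k+\chi N_k(r)u\big),$$
meaning that the ratios of densities tend to one uniformly on the windows. Indeed, mass returning from the exposed window to the safe one has relative order $\chi^2$. The remaining terms reproduce the recursions for $M_k$ and $N_k$.

The sequence of windows that is safe before date $i$ and exposed from then on has probability $(1+o(1))c_n\chi F_i$, and gives $Y=\theta z_i$. Every other sequence of windows has probability $O(c_n\chi^3)$. Hence
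$$\frac{\mathbb Eh(Y)}{c_n\chi}\to H_{\theta,n},\qquad\frac{\mathbb EY}{c_n\chi}\to M_n,\qquad\frac{\nu^r_n(\mathbb R)}{c_n\chi}\to N_n(r).$$
By Fatou's lemma, (A.1) follows once we show, for fixed $L$, that
$$C_W(\mathcal E)\ge\frac{1}{\mathbb Eh(Y)}\int_0^1\big(\nu_n^r(\mathbb R)-r\,\mathbb EY\big)^+w(r)\,dr.\tag{A.3}$$

*Step 3: bounded intensities.* For $\delta\in(0,\theta)$, let $\xi^\delta$ be the intensity control with
$$\kappa(t,x)=-\delta^{-1}\log\big(a_k(x)\vee\delta\big)\quad\text{for }t\in[k,k+\delta],\ 1\le k\le n,$$
and $\kappa=0$ otherwise. On $[n+1,T)$ its survival probability is a time-independent variable $Y^\delta$. Almost surely no $W_k$ lies on the boundary of a window, so $Y^\delta\to Y$ as $\delta\downarrow0$.

For $1\le k\le n$, let $\widetilde P_{k,t}$ be the kernel of Brownian motion killed if it leaves $I_k\cup I$ during $[k,k+\delta]$. Put $\widetilde P_{0,t}=P_{0,t}$. Define $\widetilde m_k$ and $\widetilde\nu_k^r$ by (A.2) with $\widetilde P$ in place of $P$. Extend them by
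$$\widetilde m_t=\widetilde m_k\widetilde P_{k,t},\qquad\widetilde\nu^r_t=\widetilde\nu^r_k\widetilde P_{k,t},\qquad k=\lfloor t\rfloor\wedge n,\quad t<T,$$
and by zero at $T$.

A path that stays in its window during $[k,k+\delta]$ accumulates a survival factor of at least $a_k(W_k)$ at each time of that interval. Therefore $\widetilde\nu^r_t\le\widetilde m_t\le m_t^{\xi^\delta}$. Moreover, $\widetilde\nu^r$ is a subflow starting from $rp_0$. By Theorem 3.2(1) and (4.1), for $t\in[n+1,T)$,
$$\mathbb E\big[\mathcal E\big((\xi^\delta)^*_t\big)\big]\ge\int_0^1\big(\widetilde\nu^r_{n+1}(\mathbb R)-r\,\mathbb EY^\delta\big)^+w(r)\,dr.$$
The right side does not depend on $t$ or $T$. Also $\mathcal H(\xi^\delta)/T\to\mathbb Eh(Y^\delta)$ as $T\to\infty$. Hence
$$C_W(\mathcal E)\ge\frac1{\mathbb Eh(Y^\delta)}\int_0^1\big(\widetilde\nu^r_{n+1}(\mathbb R)-r\,\mathbb EY^\delta\big)^+w(r)\,dr.$$

Finally let $\delta\downarrow0$. The windows are open, so $\widetilde P_{k,k+1}(x,\cdot)\to P_{k,k+1}(x,\cdot)$ in total variation for every $x\in I_k\cup I$. The operations in (A.2) are continuous in total variation, so $\widetilde\nu^r_{n+1}(\mathbb R)\to\nu^r_n(\mathbb R)$. Fatou's lemma gives (A.3). ∎
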